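\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Approximate Controllability of Linear Fractional Neutral Systems\\
with a Sine or a Generic Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much controllability a time-varying delay can create. We consider
linear neutral systems of Caputo order $0<\alpha\leq1$ in a Hilbert space,
started from rest, whose principal operator generates an exponentially stable
analytic semigroup. For the delay argument $\sin t$ on $[0,a]$, $a<\pi/2$,
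we determine the closure of the reachable set under a sector condition, which
holds if the generator is self-adjoint or if $\alpha\leq1/2$. When the delay
appears only in the neutral term, this closure is the smallest closed subspace
that contains the control directions and is invariant under the semigroup and
the neutral coefficient. In a separable space the same description holds for a
generic smooth increasing delay argument, with no sector condition. It can fail
for all constant and proportional delays. As an example, an arbitrarily small
neutral term makes the heat equation on a square approximately controllable by
one scalar control with any nonzero profile.
\end{abstract}


\section{Introduction}

This paper deals with the linear fractional control system of neutral type
\begin{equation}
\label{eq:sys}
D^{\alpha}_{t}\left[u(t)-Cu(\sigma(t))\right]
=Au(t)+Eu(\sigma(t))+B\mu(t),\quad t\in J=[0,a],
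\end{equation}
which is at rest until the control $\mu$ is switched on. Here $D^\alpha_t$ is
the Caputo derivative, $0<\alpha\leq1$, and the state space $H$ and control space
$U$ are complex Hilbert spaces (real systems are complexified). The operator $A$
generates an exponentially stable analytic semigroup $Q(t)$ on $H$. The
operators $C,E:H\to H$ and $B:U\to H$ are bounded, and need not be small or
compact. The delay argument belongs to
$$
\mathcal D=\left\{\sigma\in C^\infty(J,\mathbb R):\ \sigma(0)=0,\ \sigma'>0,\
\sigma(t)<t\text{ for }t>0\right\}.
$$

Approximate controllability of a fractional evolution system is usually
inherited from its delay-free linear part $D^\alpha_tu=Au+B\mu$, the remaining
terms being treated as perturbations \cite{SRM,DT13,DT14}. Debbouche and Torres
\cite{DT14} follow this approach for neutral inclusions with a nonlocal control
condition. Their example is a fractional heat equation on $(0,\pi)$ with neutral
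term $x\arctan u(x,\sin t)$. The linearization of this term has the form in
\eqref{eq:sys}, with $\sigma=\sin$ and $C$ the multiplication by $x$. Since $C$
does not commute with $A$, it carries the action of the control to modes that
$B$ does not touch. This suggests a question: if the delay-free part is
\emph{not} approximately controllable, exactly which states does the delayed
term make accessible?

Without delay, rank conditions in infinite dimensions go back to Fattorini
\cite{Fat} and Triggiani \cite{Tri}. For constant delays there are the
determining equations of Gabasov and Kirillova \cite{GK}, criteria for retarded
systems in Banach and Hilbert spaces \cite{NY,Kla}, and criteria for the control
of the whole history of a neutral system \cite{RSB}. Finite-dimensional systems
with variable delay were considered as early as \cite{Chu}, a paper we have not
been able to consult. Closest in spirit to our work is a theorem of Mazanti
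\cite{Maz}: a difference equation with several constant delays can only gain
controllability when the delays become less rationally dependent. We know of no
necessary and sufficient condition, in terms of the coefficients alone, for
\eqref{eq:sys} with a non-affine $\sigma$ and noncommuting coefficients.

To describe our answer, put $G(\lambda)=(\lambda-A)^{-1}(\lambda C+E)$ and
\begin{equation}
\label{eq:W}
W_k=\overline{\operatorname{span}}\left\{G(\lambda_j)\cdots G(\lambda_1)
(\lambda_0-A)^{-1}Bv:\ 0\leq j\leq k,\ \lambda_i>0,\ v\in U\right\},
\quad W=\overline{\bigcup_{k\geq0}W_k}.
\end{equation}
For a constant delay $h$ the transfer function of \eqref{eq:sys} is
$\sum_je^{-jhp}G(p^\alpha)^j(p^\alpha-A)^{-1}B$, so all the factors are
evaluated at the same point. In \eqref{eq:W} the points $\lambda_i$ are
independent. No $\sigma\in\mathcal D$ allows the state to leave $W$. We prove
that $\sigma=\sin$ attains this bound, provided $a<\pi/2$ and $A$ satisfies a
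sector condition, which is automatic if $A$ is self-adjoint or $\alpha\leq1/2$.
The space $W_k$ is then the closure of what can be reached in $k$ delay steps
(Theorem~\ref{thm:sin}). Without these two provisos, the bound is attained by a
dense set of delays and, if $H$ is separable, by a generic one
(Theorem~\ref{thm:gen}). The results include $\alpha=1$.

For $E=0$, the space $W$ is the smallest closed subspace that contains $BU$ and
is invariant under $Q(t)$ and $C$. This is the form of the criterion of Sun, Ge
and Lee for switched systems \cite{SGL}, although here the controller has nothing
to switch. The proof continues the adjoint state to complex times. There each
delay step replaces the time scale by its logarithm, and a
Phragm\'en--Lindel\"of argument shows that different scales cannot cancel. This
way of separating scales is borrowed from Ilyashenko's work on limit cycles
\cite{Ily}.

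Section~\ref{sec:2} defines the solutions and prepares the complex-analytic
tools. Section~\ref{sec:3} contains the controllability theorems. In
Section~\ref{sec:4} we treat the neutral term of \cite{DT14} and the heat
equation on a square, and give two counterexamples that mark the limits of the
criterion. Section~\ref{sec:5} lists some open questions.


\section{Preliminaries}
\label{sec:2}

We write $I^\alpha v=\frac{t^{\alpha-1}}{\Gamma(\alpha)}*v$, where $*$ is
convolution on $[0,t]$, and $D^\alpha_tv=I^{1-\alpha}v'$ for smooth $v$, with
$I^0$ the identity. The assumption on $Q$ gives constants $M$ and
$\vartheta\in(\pi/2,\pi)$ such that
\begin{equation}
\label{eq:res}
\Vert(\lambda-A)^{-1}\Vert\leq\frac{M}{1+|\lambda|}
\quad\text{for }\lambda=0\text{ and for }|\arg\lambda|\leq\vartheta
\end{equation}
(see \cite{Paz}). Let $S(t)$ be the solution operator of $D^\alpha_tu=Au$,
denoted $S_\alpha(t)$ in \cite{DT14}. It is bounded and strongly continuous on
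$[0,\infty)$, with Laplace transform $p^{\alpha-1}(p^\alpha-A)^{-1}$
\cite{Baj}. Comparing transforms, we get
\begin{equation}
\label{eq:IS}
I^\alpha S=(S-I)A^{-1}=A^{-1}(S-I).
\end{equation}
For $0<\theta\leq\pi/2$ let $\Sigma_\theta=\{z\neq0:|\arg z|<\theta\}$.

\begin{lemma}[Cf.\ \cite{Baj}]
\label{lem:S}
Let $0<\theta\leq\pi/2$. If $\alpha(\theta+\pi/2)<\vartheta$, or if $A$ is
self-adjoint, then $S$ extends holomorphically to $\Sigma_\theta$ and
\begin{equation}
\label{eq:S}
\Vert S(z)\Vert\leq M'(1+\Re z)^{-\alpha},\quad z\in\Sigma_\theta.
\end{equation}
In particular, this is always true for some $\theta>0$.
\end{lemma}

\begin{proof}
Take $\epsilon\in(0,\pi/2)$ with $\alpha(\theta+\pi/2+\epsilon)\leq\vartheta$.
Let $\Gamma$ consist of the rays $\arg w=\pm(\pi/2+\epsilon)$, $|w|\geq1$, and
the arc of the unit circle that joins them through $1$. For $z>0$, Laplace
inversion gives
$$
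S(z)=\frac1{2\pi i}\int_\Gamma e^ww^{\alpha-1}\,
z^{-\alpha}\left(w^\alpha z^{-\alpha}-A\right)^{-1}dw.
$$
By \eqref{eq:res}, the norm of $z^{-\alpha}(w^\alpha z^{-\alpha}-A)^{-1}$ is at
most $M/(1+|z|^\alpha)$ for all $z\in\Sigma_\theta$, which proves the first case.
If $A$ is self-adjoint, every $\vartheta<\pi$ is allowed in \eqref{eq:res}. This
settles $\alpha<1$, and for $\alpha=1$ the spectral theorem gives
$\Vert Q(z)\Vert\leq e^{-\delta\Re z}$ with $\delta>0$.
\end{proof}

Let $\mathcal E$ be the space of smooth functions $J\to H$ that vanish near
$t=0$. On $\mathcal E$ define
$$
\mathcal Rv=S*v',\qquad \mathcal Kv=I^\alpha\mathcal Rv=A^{-1}(\mathcal Rv-v),
\qquad \mathcal Gv=\mathcal RCv+\mathcal KEv.
$$
Then $(D^\alpha_t-A)\mathcal Kv=v$ and $\mathcal R=\mathcal KD^\alpha_t$.

\begin{definition}
For a control $\mu\in C_c^\infty((0,a),U)$, the \emph{solution from rest} of
\eqref{eq:sys} is the function $u\in\mathcal E$ such that
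\begin{equation}
\label{eq:mild}
u=\mathcal G(u\circ\sigma)+\mathcal KB\mu.
\end{equation}
\end{definition}

Since $\mathcal R=I+A\mathcal K$, this is the usual mild formulation, as in
\cite{DT14}. By the identities above, $u$ also satisfies \eqref{eq:sys}
pointwise. Let $\sigma^j$ be the $j$th iterate of $\sigma$ and put
$$
a_j=\sigma^j(a),\qquad a=a_0>a_1>a_2>\cdots\longrightarrow0.
$$
The operator $\mathcal G$ is causal. Hence, if $v=0$ on $[0,\tau]$, then $j$
applications of $v\mapsto\mathcal G(v\circ\sigma)$ give a function that vanishes
wherever $\sigma^j(t)\leq\tau$. It follows that \eqref{eq:mild} has exactly one
solution in $\mathcal E$. If $\mu=0$ on $[0,a_{k+1}]$, it is
\begin{equation}
\label{eq:series}
u=\sum_{j=0}^ku_j,\qquad u_0=\mathcal KB\mu,\quad
u_{j+1}=\mathcal G(u_j\circ\sigma).
\end{equation}

\begin{definition}
For $0\leq\tau<a$, the \emph{reachable set} with controls acting after time
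$\tau$ is the linear space
$\mathfrak R_\sigma(\tau)=\{u(a):\mu\in C_c^\infty((\tau,a),U)\}$.
System \eqref{eq:sys} is \emph{approximately controllable on $J$} if
$\overline{\mathfrak R_\sigma(0)}=H$.
\end{definition}

\begin{remark}
If $\bar u$ is a solution of the uncontrolled equation, then $\bar u+u$ solves
\eqref{eq:sys} with the same initial value as $\bar u$. Replacing rest by
another free motion therefore only translates the reachable set.
\end{remark}

\begin{lemma}
\label{lem:upper}
\begin{itemize}
\item[(a)] For every $\sigma\in\mathcal D$ we have
$\mathfrak R_\sigma(\tau)\subset W_k$ if $\tau\geq a_{k+1}$, and
$\mathfrak R_\sigma(0)\subset W$.
\item[(b)] If $E=0$, then $W$ is the smallest closed subspace that contains $BU$
and is invariant under $C$ and all $Q(t)$. If $C=0$, the same holds with $E$ in
place of $C$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $u_0=(I^\alpha S)B*\mu'$ and $\mathcal Gv=(SC+(I^\alpha S)E)*v'$.
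The two kernels have Laplace transforms $p^{-1}(p^\alpha-A)^{-1}B$ and
$p^{-1}G(p^\alpha)$. By uniqueness of the transform, the first kernel maps $U$
into $W_0$ and the second maps $W_j$ into $W_{j+1}$. So $u_j$ has values in
$W_j$.

(b) A closed subspace is invariant under $Q$ if and only if it is invariant
under all $(\lambda-A)^{-1}$, $\lambda>0$. Thus every subspace with the stated
properties contains $W$. If $E=0$ or $C=0$, the resolvent identity shows that
$W$ is invariant under the resolvents. Since $\lambda(\lambda-A)^{-1}\to I$
strongly as $\lambda\to\infty$, it also contains $BU$ and is invariant under
$C$, respectively $E$.
\end{proof}

We now fix a sector $\Sigma=\Sigma_\theta$ on which \eqref{eq:S} holds, and
extend convolution with $S$ to complex times. Let $H'$ be the space of bounded
linear functionals on $H$. For $Z\in H'$, $y\in H$ and a bounded operator $T$,
we write $Zy$ for the value at $y$ and $ZT$ for the composition.

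\begin{definition}
\label{def:tame}
A \emph{forward path} is a polygonal path from $0$ whose first edge is real and
whose edges, as vectors, belong to $\Sigma$. A \emph{tip} is a set
$\Sigma_\eta\cap\{|z|<r\}$ with $0<\eta\leq\theta$ and $r>0$. A simply connected
domain $\Omega\subset\Sigma$ is \emph{admissible} if it contains a tip and a
translate $L+\Sigma$, $L\geq0$, and each of its points is the end of a forward
path in $\Omega\cup\{0\}$.

An \emph{inner cone} of $\Omega$ is a set $z_1+\Lambda$, where
$\Lambda\subset\Sigma$ is an open sector with vertex $0$ and
$z_1\in z_0+\Lambda\subset\Omega$ for some $z_0\in\Omega$. A holomorphic
function on $\Omega$ is \emph{tame} if it is bounded on some tip and has at most
polynomial growth on each inner cone.
\end{definition}

The closure of an inner cone lies in $\Omega$. If $L+\Sigma\subset\Omega$, then
$L'+\Sigma$ is an inner cone for every $L'>L$.

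\begin{lemma}
\label{lem:conv}
Let $\Omega$ be admissible and let $Z:\Omega\to H'$ be tame. Put
$$
F(z)=\int_0^zZ(w)S(z-w)\,dw,
$$
the integral being taken along a forward path in $\Omega\cup\{0\}$.
\begin{itemize}
\item[(a)] $F$ is well defined and holomorphic on $\Omega$, and the functions
$$
Z^\sharp=F',\qquad Z^\flat=(Z^\sharp-Z)A^{-1}
$$
are tame.
\item[(b)] $I^\alpha Z^\sharp=Z^\flat$ on every interval $(0,c)\subset\Omega$.
\item[(c)] If $\Vert Z(z)\Vert=O(|z|^{\alpha/4})$ at infinity in some
$L+\Sigma\subset\Omega$, then $\Vert Z^\sharp(x)\Vert=O(x^{-\alpha/4})$ as
$x\to+\infty$ along the real axis.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $\Sigma$ is a convex cone, a forward path to $z$ lies, apart from its
ends, in $\Omega\cap(z-\Sigma)$. The integrand is holomorphic on this set, whose
components are simply connected, and it is bounded near $w=z$. Two forward paths
to $z$ share an initial segment, and near $z$ they can be joined within this set
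by arbitrarily short segments. By Cauchy's theorem they give the same integral.
Keeping the path fixed up to a point $w_0$ close to $z$, and completing it by
the segment $[w_0,z]$, we see that $F$ is holomorphic.

On a tip where $Z$ is bounded we can use paths of length at most $2|z|$. There
$F(z)=O(|z|)$, and by Cauchy's estimate $F'$ is bounded on a smaller tip. Next
let $z_1+\Lambda$ be an inner cone, with $z_0$ as in Definition~\ref{def:tame},
and let $z_2=(z_0+z_1)/2$. Then $z_2+\Lambda$ is an inner cone too. Its points
are reached by a fixed forward path to $z_2$ followed by a segment, so $F$ has
polynomial growth on it. The cone $z_1+\Lambda$ is at positive distance from
the complement of $z_2+\Lambda$, so $F'$ has polynomial growth on $z_1+\Lambda$.

(b) On $(0,c)$ we have $I^1Z^\sharp=F=Z*S$. By \eqref{eq:IS},
$I^1I^\alpha Z^\sharp=Z*I^\alpha S=(F-I^1Z)A^{-1}=I^1Z^\flat$, and we
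differentiate.

(c) Fix a forward path $\gamma$ to $x_1=L+1$. For $x>x_1$,
$$
Z^\sharp(x)=\int_\gamma Z(w)S'(x-w)\,dw+Z(x_1)S(x-x_1)
+\int_{x_1}^xZ'(w)S(x-w)\,dw.
$$
By \eqref{eq:S} and Cauchy's estimate, the first two terms are $O(x^{-\alpha})$.
Cauchy's estimate also gives $\Vert Z'(w)\Vert=O(w^{\alpha/4-1})$ for real
$w\geq x_1$. Hence the last term is bounded by a constant times
$\int_0^xw^{\alpha/4-1}(x-w)^{-\alpha/2}dw=O(x^{-\alpha/4})$.
\end{proof}

\begin{lemma}[See {\cite[Chapter III]{Koo}}]
\label{lem:PL}
Let $f$ be bounded and continuous for $\Re w\geq0$ and holomorphic for
$\Re w>0$. Then $f=0$ in each of the following cases:
\begin{itemize}
\item[(i)] $f$ decays exponentially along one half of the imaginary axis;
\item[(ii)] $f$ decays faster than every exponential along the positive real
axis.
\end{itemize}
\end{lemma}

Case (i) follows from the convergence of $\int\log|f(iy)|(1+y^2)^{-1}dy$ for
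$f\neq0$. Case (ii) follows from the Phragm\'en--Lindel\"of principle applied to
$f(w)e^{nw}$, $n\in\mathbb N$.


\section{Main Results}
\label{sec:3}

We first isolate the property of the delay on which the results depend.
Measuring time backwards from the points $a_k$, we express $\sigma^{-1}$ by the
increasing maps
$$
\chi_k:[0,a_{k+1}]\to[0,a_k],\qquad \chi_k(z)=a_k-\sigma^{-1}(a_{k+1}-z).
$$
We call $\sigma\in\mathcal D$ \emph{steep for $\Sigma$} if it is real analytic
on $J$ and there are admissible domains $\Omega_k\supset(0,a_k)$ such that the
following hypotheses hold for all $k\geq0$:
\begin{itemize}
\item[(H$_1$)] $\chi_k$ extends to a holomorphic map $\Omega_{k+1}\to\Omega_k$
with $|\chi_k(z)|\leq c_k\log(2+|z|)$.
\item[(H$_2$)] For each inner cone $V$ of $\Omega_{k+1}$, some inner cone of
$\Omega_k$ contains $\chi_k(z)$ for all $z\in V$ of large modulus.
\item[(H$_3$)] If $\zeta:\Omega_k\to\mathbb C$ is tame and
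$\zeta(\chi_k(x))=O(x^{-\epsilon})$ as $x\to+\infty$ for some $\epsilon>0$, then
$\zeta=0$.
\end{itemize}

\begin{proposition}
\label{prop:main}
If \eqref{eq:S} holds on $\Sigma$ and $\sigma$ is steep for $\Sigma$, then
\begin{equation}
\label{eq:main}
\overline{\mathfrak R_\sigma(\tau)}=W_k\quad\text{for }a_{k+1}\leq\tau<a_k,\
k\geq0,\qquad\text{and}\qquad\overline{\mathfrak R_\sigma(0)}=W.
\end{equation}
\end{proposition}

\begin{proof}
The second identity follows from the first. Let $a_{k+1}\leq\tau<a_k$, and let
$\phi\in H'$ vanish on $\mathfrak R_\sigma(\tau)$. By Lemma~\ref{lem:upper}(a),
it suffices to show that $\phi$ vanishes on $W_k$. We do this in four steps.

\emph{Step 1.} The adjoint states. Define $H'$-valued functions $Z_j$ and $Y_j$
on $\Omega_j$ by
$$
Z_0\equiv\phi,\qquad Y_j=Z_j^\sharp C+Z_j^\flat E,\qquad
Z_{j+1}=Y_j\circ\chi_j.
$$
They are all tame. This follows by induction from Lemma~\ref{lem:conv}(a),
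(H$_1$) and (H$_2$). Here we also use that $\chi_j$ maps a small tip into any
prescribed tip, since it is analytic at $0$ with $\chi_j(0)=0$ and
$\chi_j'(0)>0$. Moreover, by (H$_1$) and (H$_2$), $Z_j$ grows at most like a
power of $\log|z|$ on each inner cone. Lemma~\ref{lem:conv}(c) gives
$\Vert Z_j^\sharp(x)\Vert=O(x^{-\alpha/4})$ as $x\to+\infty$.

On the other hand, a scalar function $Z_jy$, $y\in H$, cannot decay at this rate
unless it is zero. For $j=0$ it is constant, and for $j\geq1$ we apply (H$_3$)
to $\zeta=Y_{j-1}y$. We conclude that, for $w,y\in H$,
\begin{equation}
\label{eq:sep}
Z_j^\sharp w\equiv Z_jy\quad\Longrightarrow\quad
Z_j^\sharp w\equiv0\ \text{ and }\ Z_jy\equiv0.
\end{equation}

\emph{Step 2.} For all $y,y'\in H$ and $j\geq0$,
\begin{equation}
\label{eq:peel}
Z_j^\sharp y+Z_j^\flat y'\equiv0\quad\Longrightarrow\quad
Z_j(\lambda-A)^{-1}(\lambda y+y')\equiv0\ \text{ for all }\lambda>0.
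\end{equation}
Put $w=y+A^{-1}y'$. The assumption reads $Z_j^\sharp w\equiv Z_jA^{-1}y'$, and by
\eqref{eq:sep} both sides vanish. Suppose that $Z_j^\sharp A^{-n}w\equiv0$ for
some $n\geq0$. Applying $I^\alpha$ and Lemma~\ref{lem:conv}(b), we get
$$
Z_j^\sharp A^{-n-1}w=Z_jA^{-n-1}w
$$
on $(0,a_j)$, hence on $\Omega_j$. Again both sides vanish by \eqref{eq:sep}.
By induction, $Z_jA^{-n}w\equiv0$ for all $n\geq1$. For small $\lambda$,
$$
(\lambda-A)^{-1}(\lambda y+y')=\lambda(\lambda-A)^{-1}w-A^{-1}y'
=-\sum_{n\geq1}\lambda^nA^{-n}w-A^{-1}y'.
$$
This proves \eqref{eq:peel} for small $\lambda$, and by analyticity for all
$\lambda>0$.

\emph{Step 3.} $Z_j^\flat B\equiv0$ for $0\leq j\leq k$. For $Z$ tame on
$\Omega_j$ and $f\in\mathcal E$, let
$$
\ell_j(Z,f)=\int_0^{a_j}Z(a_j-s)f'(s)\,ds.
$$
Since $(\mathcal Rf)'=S*f''$, associativity of convolution and an integration by
parts give
$$
\ell_j(Z,\mathcal Rf)=\left((Z*S)*f''\right)(a_j)=\ell_j(Z^\sharp,f).
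$$
It follows that $\ell_j(Z,\mathcal Kf)=\ell_j(Z^\flat,f)$. The substitution
$r=\sigma(s)$ gives $\ell_j(Z,f\circ\sigma)=\ell_{j+1}(Z\circ\chi_j,f)$. Hence
$\ell_j(Z_j,\mathcal G(f\circ\sigma))=\ell_{j+1}(Z_{j+1},f)$, and
\eqref{eq:series} yields
$$
0=\phi\,u(a)=\ell_0(Z_0,u)=\sum_{j=0}^k\ell_j(Z_j^\flat,B\mu)
\quad\text{for all }\mu\in C_c^\infty((\tau,a),U).
$$
Thus, for each $v\in U$, the function
$$
s\longmapsto\sum_{j:\,a_j>s}Z_j^\flat(a_j-s)Bv
$$
is almost everywhere equal to a constant on $(\tau,a)$. The constant is zero,
because $Z_0^\flat=I^\alpha Z_0^\sharp$ tends to zero at the origin. For $s$
slightly below $a_0$ only the term $j=0$ is present. So $Z_0^\flat Bv$ vanishes
on an interval, and therefore on $\Omega_0$. For $s$ slightly below $a_1$ only
the term $j=1$ now remains. Continuing down to $a_k>\tau$, we obtain the claim.

\emph{Step 4.} $\phi$ vanishes on $W_k$. Let $j\leq k$ and $v\in U$. By Step~3
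and \eqref{eq:peel} with $y=0$, $y'=Bv$, we have
$Z_j(\lambda_0-A)^{-1}Bv\equiv0$ for every $\lambda_0>0$. Now suppose that
$Z_iw\equiv0$ for some $i\geq1$ and $w\in H$. Then $Y_{i-1}w$ vanishes on
$(0,a_{i-1})$, and so
$Z_{i-1}^\sharp Cw+Z_{i-1}^\flat Ew\equiv0$. By \eqref{eq:peel},
$Z_{i-1}G(\lambda)w\equiv0$ for every $\lambda>0$. We use this implication $j$
times, with a new value of $\lambda$ each time. Since $Z_0\equiv\phi$, the
result is
\[
\phi\,G(\lambda_j)\cdots G(\lambda_1)(\lambda_0-A)^{-1}Bv=0.\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:sin}
Let $\sigma(t)=\sin t$ and $0<a<\pi/2$, and let $A$ generate an exponentially
stable analytic semigroup. Assume that $A$ is self-adjoint, or that
\eqref{eq:res} holds with some $\vartheta>\alpha\pi$, which is always the case
for $\alpha\leq1/2$. Then \eqref{eq:main} holds for all bounded $B$, $C$, $E$.
In particular, \eqref{eq:sys} is approximately controllable on $J$ if and only
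if $W=H$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:S}, estimate \eqref{eq:S} holds on the half-plane
$\Sigma=\Sigma_{\pi/2}$. We show that the sine is steep for $\Sigma$.

\emph{Step 1.} The domains. For $0<c<\pi/2$ let
$$
D(c)=\{\Re s<c\}\setminus\{-1\leq\Re s\leq0,\ \Im s\leq0\},
\qquad\Omega_k=a_k-D(a_k).
$$
The domain $D(c)$ is simply connected. It contains $(0,c)$, a half-disc centred
at $c$, and the half-plane $\Re s<-1$. In the variable $s=c-z$, a forward path
starts from $c$ along the real axis and has strictly decreasing real part. After
a short real edge, one more edge reaches any point of $D(c)$ with $\Re s>0$ or
$\Im s>0$. The points with $\Re s<-1$ are reached by way of $-1+i$. So the
domains $\Omega_k$ are admissible.

\emph{Step 2.} (H$_1$) holds. Let $c=a_k$. On $D(\sin c)$ define, with principal
branches,
$$
\rho(s)=
\begin{cases}
\arcsin s,&\Im s>0\ \text{ or }\ \Re s>0,\\
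-\frac\pi2+i\operatorname{arccosh}(-s),&\Re s<-1.
\end{cases}
$$
Writing $\rho(s)=\xi+i\eta$, we have in both cases
$$
s=\sin\xi\cosh\eta+i\cos\xi\sinh\eta,\qquad|s|^2=\sin^2\xi+\sinh^2\eta.
$$
In the first case $|\xi|<\pi/2$, so $\xi$ has the sign of $\Re s$ and $\eta$ has
the sign of $\Im s$. If $\xi>0$, then $\sin\xi\leq\Re s<\sin c$, so $\xi<c$. In
the second case $-\pi<\xi<0$ and $\eta>0$. If moreover $\Im s>0$, then
$\cos\xi>0$, so the two definitions agree where both apply. Thus $\rho$ maps
$D(\sin c)$ holomorphically into $D(c)$, with $|\xi|<\pi$ and
$\sinh|\eta|\leq|s|$. The map $\chi_k(z)=a_k-\rho(a_{k+1}-z)$ satisfies (H$_1$).

\emph{Step 3.} (H$_2$) holds. Let $V\subset D(\sin c)$ correspond to an inner
cone of $\Omega_{k+1}$. There is $d$ with $\Re d<0$ such that $s+rd\in V$ for
all $s\in V$ and $r\geq0$. These rays avoid the half-strip removed from
$D(\sin c)$, so $V\cap\{\Re s>0,\ \Im s\leq0\}$ is bounded. Consequently
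$\eta\to+\infty$ as $s\to\infty$ in $V$. Also $\limsup\xi\leq0$, because
$\sin\xi\leq1/\cosh\eta$ and $\xi<\pi/2$. Hence $\rho(s)$ eventually lies in the
quadrant $\{\xi<c/2,\ \eta>2\}$, which corresponds to an inner cone of
$\Omega_k$.

\emph{Step 4.} (H$_3$) holds. Let $\zeta$ be as in (H$_3$). The half-plane
$\Re t<-3/2$ corresponds to an inner cone of $\Omega_k$. So, for some integer
$N$, the function $f(t)=t^{-N}\zeta(a_k-t)$ is bounded and holomorphic on the
closed half-plane $\Re t\leq-\pi/2$. For $x=a_{k+1}+\cosh\eta$ with $\eta>0$, we
have $a_k-\chi_k(x)=-\pi/2+i\eta$. Therefore
$f(-\pi/2+i\eta)=O(e^{-\epsilon\eta})$ as $\eta\to+\infty$, and $\zeta=0$ by
Lemma~\ref{lem:PL}(i). Proposition~\ref{prop:main} now applies.
\end{proof}

By Lemma~\ref{lem:upper}(a), the sine is an optimal delay under the assumptions
of Theorem~\ref{thm:sin}: if some $\sigma\in\mathcal D$ makes \eqref{eq:sys}
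approximately controllable, then so does $\sin t$. We next show that, for a
given system, most delays are optimal. We give $\mathcal D$ the topology of
$C^\infty(J,\mathbb R)$. It is a $G_\delta$ subset of this Fr\'echet space, and
hence a Baire space.

\begin{theorem}
\label{thm:gen}
Let $a>0$ and $0<\alpha\leq1$, let $A$ generate an exponentially stable analytic
semigroup, and let $B$, $C$, $E$ be bounded.
\begin{itemize}
\item[(a)] There is a dense set $\mathcal D_0\subset\mathcal D$, depending only
on $a$, such that \eqref{eq:main} holds for every $\sigma\in\mathcal D_0$.
\item[(b)] If $H$ is separable, then
$\{\sigma\in\mathcal D:\overline{\mathfrak R_\sigma(0)}=W\}$ is a dense
$G_\delta$ subset of $\mathcal D$.
\end{itemize}
Thus, for separable $H$, system \eqref{eq:sys} is approximately controllable for
a generic $\sigma\in\mathcal D$ if $W=H$, and for no $\sigma\in\mathcal D$ if
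$W\neq H$.
\end{theorem}

\begin{proof}
Put $b=a+2$. Let $\mathcal D_0$ consist of those $\sigma\in\mathcal D$ whose
inverse is the restriction of a function
\begin{equation}
\label{eq:rho}
\rho(s)=\int_0^s\frac{\exp P\left(1/(b-r)\right)}{(b-r)\log(b-r)}\,dr,
\quad\Re s<a+1,
\end{equation}
where $P$ is a real polynomial.

\emph{Step 1.} $\mathcal D_0$ is dense. Since $q\sigma\to\sigma$ as
$q\uparrow1$, it is enough to approximate a delay with $\sigma(t)\leq qt$,
$q<1$. Extend $\sigma^{-1}$ to a smooth function $\psi$ on $J$ with $\psi'>0$.
By the Weierstrass theorem there are polynomials $P_n$ such that
$$
P_n(1/(b-r))\longrightarrow\log\left[\psi'(r)(b-r)\log(b-r)\right]
\quad\text{in }C^\infty(J).
$$
The corresponding functions $\rho_n$ converge to $\psi$ in $C^\infty(J)$. As
$\psi(a)>a$, their inverses $\sigma_n$ are eventually defined on $J$, and they
converge to $\sigma$ in $C^\infty(J)$. Since $\sigma_n(0)=0$, we have
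$\sigma_n(t)\leq(q+o(1))t$. So $\sigma_n\in\mathcal D_0$ for large $n$.

\emph{Step 2.} Every $\sigma\in\mathcal D_0$ is steep for every
$\Sigma=\Sigma_\theta$. Let $\kappa=e^{P(0)}$. For $\Re r\leq a$, the integrand
in \eqref{eq:rho} equals $\kappa/((b-r)\log(b-r))+O(|b-r|^{-2})$. Hence
$\chi_k(z)=a_k-\rho(a_{k+1}-z)$ is holomorphic near the closed right half-plane
and satisfies
\begin{equation}
\label{eq:loglog}
\chi_k(z)=\kappa\log\log(3+|z|)+O(1),\quad\Re z\geq0.
\end{equation}
It is also an increasing bijection of $[0,\infty)$. We construct domains
$$
\Omega_k=\{z\in\Sigma_{\eta_k}:\Re z<L_k+1\}\cup(L_k+\Sigma),
\quad0<\eta_k\leq\theta,
$$
starting from $\eta_0=\theta$ and $L_0=0$. Any such set is the union of two
overlapping convex open sets, is admissible, and contains $(0,\infty)$.

Given $\Omega_k$, use \eqref{eq:loglog} to choose $L_{k+1}$ so large that
$\chi_k$ maps $L_{k+1}+\Sigma$ into the inner cone $L_k+1+\Sigma$. Then choose
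$\eta_{k+1}$ so small that $\chi_k$ maps the triangle
$\{z\in\Sigma_{\eta_{k+1}}:\Re z<L_{k+1}+1\}$ into $\Omega_k$. This is possible
near $0$ because $\chi_k'(0)>0$, and away from $0$ by compactness. Now (H$_1$)
and (H$_2$) hold.

Let $\zeta$ be as in (H$_3$). By \eqref{eq:loglog},
$\zeta(t)=O(\exp(-\delta e^{t/\kappa}))$ as $t\to+\infty$, for some $\delta>0$.
For large $N$, Lemma~\ref{lem:PL}(ii) applies to $t^{-N}\zeta(t)$ as a function
of $w$, where $t=L_k+1+w^{2\theta/\pi}$. So $\zeta=0$. Part (a) follows from
Lemma~\ref{lem:S} and Proposition~\ref{prop:main}.

\emph{Step 3.} Proof of (b). Fix a control $\mu$ that vanishes on $[0,\tau]$,
$\tau>0$. The condition $\sigma^{k+1}(a)<\tau$ is open, so \eqref{eq:series}
holds with the same $k$ for all delays near a given one. Composition with
$\sigma$ is jointly continuous, and $\mathcal G$ is continuous, on the Fr\'echet
space of smooth functions vanishing on $[0,\tau]$. Hence $u(a)$ depends
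continuously on $\sigma$. If $(y_m)$ is a dense sequence in $W$, the sets
$$
\{\sigma\in\mathcal D:\operatorname{dist}(y_m,\mathfrak R_\sigma(0))<1/n\},
\quad m,n\geq1,
$$
are therefore open. They contain $\mathcal D_0$, and by
Lemma~\ref{lem:upper}(a) their intersection is the set in (b).
\end{proof}


\section{Examples}
\label{sec:4}

Throughout this section $0<a<\pi/2$. In the first three examples $A$ is
self-adjoint with compact resolvent, and $\alpha\in(0,1]$ is arbitrary. For such
$A$, the closed span of the vectors $(\lambda-A)^{-1}y$, $\lambda>0$, equals the
closed span of the projections of $y$ on the eigenspaces.

\begin{example}[The neutral term of \cite{DT14}]
Let $0\neq b\in L^2(0,\pi)$. Consider, with Dirichlet boundary conditions and a
scalar control,
\begin{equation}
\label{eq:ex1}
\partial_t^\alpha\left[u(x,t)-x\,u(x,\sin t)\right]
=\partial_x^2u(x,t)+b(x)\mu(t),\quad0<x<\pi.
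\end{equation}
For the eigenfunctions $w_n=\sqrt{2/\pi}\,\sin nx$ and $m\neq n$,
$$
\langle xw_n,w_m\rangle=
\begin{cases}
-\dfrac{8mn}{\pi(m^2-n^2)^2},&m+n\text{ odd},\\[1ex]
0,&m+n\text{ even}.
\end{cases}
$$
The space $W_0$ contains some $w_n$. Then $W_1$ contains all modes of the
opposite parity, and $W_2=H$. By Theorem~\ref{thm:sin}, equation \eqref{eq:ex1}
is approximately controllable for \emph{every} nonzero profile $b$. For
$b(x)=\sin x$, the equation without the neutral term reaches only a line, and
$W_1$ is spanned by $w_1$ and the even modes. In this case the controls
supported in $(\tau,a)$ reach a dense set if and only if $\tau<\sin(\sin a)$.

There is a local consequence for the nonlinear term itself. Take real functions,
replace $x\,u(x,\sin t)$ in \eqref{eq:ex1} by $x\arctan u(x,\sin t)$, and let
$\Pi$ be any orthogonal projection of finite rank. Then \emph{the values
$\Pi u(a)$ of the solutions from rest fill a neighbourhood of $0$ in $\Pi H$.}

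To prove this, let $X$ be the space of functions in $H^1(J,H)$ that vanish on
$[0,a_3]$, and let $g(v)=x\arctan v$. The operator $\mathcal R$ is bounded on
$X$, since $\Vert p^\alpha(p^\alpha-A)^{-1}\Vert\leq1$ for $\Re p>0$. For
$\mu\in C_c^\infty(a_3,a)$, the equation
$u=\mathcal Rg(u\circ\sin)+\mathcal K(b\mu)$ is solved in $X$ by three
iterations starting from $0$. We have $\partial_tg(v)=x\,\partial_tv/(1+v^2)$.
By dominated convergence, $g$ is continuous on $X$, and
$\epsilon_n^{-1}g(\epsilon_nv_n)\to xv$ in $X$ whenever $v_n\to v$ in $X$ and
$\epsilon_n\to0$. So, on a finite-dimensional space of controls, the map
$\mu\mapsto\Pi u(a)$ is continuous and is differentiable at $0$, with derivative
given by \eqref{eq:ex1}. Since $\mathfrak R_{\sin}(a_3)$ is dense, we can choose
this space so that the derivative is a bijection onto $\Pi H$. The claim follows
from Brouwer's fixed point theorem.
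\end{example}

\begin{example}[One control on a square]
Let $0\neq b\in L^2((0,\pi)^2)$ and $\epsilon\in\mathbb R$. Consider, with
Dirichlet boundary conditions,
$$
\partial_t^\alpha\left[u(x,t)-\epsilon(2\cos x_1+4\cos x_2)\,u(x,\sin t)\right]
=\Delta u(x,t)+b(x)\mu(t).
$$
For $\epsilon=0$ no finite number of scalar controls gives approximate
controllability, because the multiplicities of the eigenvalues are unbounded. We
claim that \emph{for every $\epsilon\neq0$ and every $b\neq0$ the equation is
approximately controllable.}

By Theorem~\ref{thm:sin} and Lemma~\ref{lem:upper}(b), it suffices to show that
a closed subspace $V$ invariant under $Q(t)$ and $C$ is $\{0\}$ or $H$. These
operators are self-adjoint, so $V^\perp$ is invariant too. Let
$e_{m,n}=\sin mx_1\sin nx_2$, so that
$$
\epsilon^{-1}Ce_{m,n}=e_{m+1,n}+e_{m-1,n}+2e_{m,n+1}+2e_{m,n-1}.
$$
The first eigenvalue is simple. Exchanging $V$ and $V^\perp$ if necessary, we
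may assume that $e_{1,1}\in V$. Applying $C$ and projecting on eigenspaces, we
find in turn that $e_{2,1}+2e_{1,2}$, $e_{2,2}$ and $2e_{2,1}+e_{1,2}$ belong to
$V$. Hence so do $e_{2,1}$ and $e_{1,2}$.

Suppose that $V$ contains all $e_{m,n}$ with $m+n\leq N$, where $N\geq3$. If
$m+n=N$, then $e_{m+1,n}+2e_{m,n+1}\in V$. For $m\neq n$ the two terms belong to
different eigenvalues, so both lie in $V$. Every mode with index sum $N+1$
arises in this way. By induction, $V=H$.
\end{example}

\begin{example}[Constant and proportional delays]
Let $N\geq2$. We use one scalar unknown $y_w$ for each word $w=i_1\ldots i_n$ in
the letters $1,2$, with $1\leq n\leq N$, and consider
$$
D^\alpha_ty_i=-i\,y_i+\mu,\qquad
D^\alpha_t\left[y_{wi}-y_w\circ\sigma\right]=-i\,y_{wi},\qquad i\in\{1,2\}.
$$
Here $A$ is diagonal, $E=0$, and $W_{n-1}$ is spanned by the basis vectors
indexed by words of length at most $n$. For $\sigma=\sin$,
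Theorem~\ref{thm:sin} shows that the reachable set is the whole space, of
dimension $2^{N+1}-2$.

Now let $\sigma(t)=qt-h$ with $0<q\leq1$ and $h\geq0$, all functions being zero
for $t<0$. Then $D^\alpha_t(y\circ\sigma)=\kappa(D^\alpha_ty)\circ\sigma$, where
$\kappa=q^\alpha$. Extend $\mu$ by zero and take Laplace transforms. With
$\lambda=p^\alpha$, induction on $n$ gives
$$
\widehat y_{i_1\ldots i_n}
=\frac{(\kappa\lambda)^{n-1}}{\prod_{m=1}^n(\lambda+\kappa^{n-m}i_m)}\;
\widehat{\mu\circ\sigma^{n-1}}.
$$
After multiplication by
$\lambda^{1-n}\prod_m(\lambda+\kappa^{n-m})(\lambda+2\kappa^{n-m})$, these $2^n$
fractions become polynomials of degree $n$. So the unknowns of length $n$ stay
in a fixed subspace of dimension at most $n+1$. For every such affine delay the
reachable set has dimension at most $N(N+3)/2$, against $2^{N+1}-2$ for the
sine.
\end{example}

\begin{example}[Resonance with the sine]
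For $\alpha=1$, the half-plane in the proof of Theorem~\ref{thm:sin} cannot be
replaced by any smaller sector. Let $\beta>0$ and consider, in $\mathbb C^5$,
\begin{gather*}
y_1'=-y_1+\mu,\qquad y_2'=-2y_2+\mu,\qquad
\left[v-(y_1-y_2)\circ\sin\right]'=-\beta v,\\
w_\pm'=(-\beta\pm i)w_\pm+(2y_2-y_1)\circ\sin.
\end{gather*}
Estimate \eqref{eq:S} holds for every $\theta<\arctan\beta$. The space $W_0$ is
the $(y_1,y_2)$-plane. Applying $G(\lambda)$ to its vectors $(2,1)$ and $(1,1)$,
we get $W_1=\mathbb C^5$. However, $y=y_1-y_2$ satisfies $y'=2y_2-y_1$. Hence
both $v$ and $\frac12(e^{-it}w_++e^{it}w_-)$ solve
$$
f'=-\beta f+y'(\sin t)\cos t,\qquad f(0)=0.
$$
They coincide, so the reachable set lies in a hyperplane. By
Theorem~\ref{thm:gen}, a generic delay makes the same system controllable.
\end{example}


\section{Conclusion}
\label{sec:5}

A delayed term can be the source of approximate controllability. For the linear
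system \eqref{eq:sys} with an exponentially stable analytic semigroup, no delay
in $\mathcal D$ reaches beyond the space $W$, and for separable $H$ a generic
delay reaches a dense subspace of $W$. So does the delay $\sin t$ of
\cite{DT14}, when $a<\pi/2$ and the sector condition of Theorem~\ref{thm:sin}
holds. In that case the spaces $W_k$ also tell how early the control must begin.

Several questions remain open. We do not know whether the sector condition can be
dropped for $1/2<\alpha<1$, since our counterexample has $\alpha=1$. The proof
does not cover $\pi/2\leq a\leq\pi$, where $J$ contains a critical point of the
sine. It would also be useful to know whether the criterion holds for the
periodically modulated delays $\sigma(t)=t-h+\epsilon\sin t$.


\small

\begin{thebibliography}{99}

\bibitem{Baj}
E. G. Bajlekova, \emph{Fractional evolution equations in Banach spaces},
PhD thesis, Eindhoven University of Technology, 2001.

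\bibitem{Chu}
S. V. Churakova, The relative controllability of linear systems with variable
and distributed retardation, Differ. Uravn. 5 (1969), 1068--1075.

\bibitem{DT13}
A. Debbouche and D. F. M. Torres, Approximate controllability of fractional
nonlocal delay semilinear systems in Hilbert spaces, Internat. J. Control 86
(2013), 1577--1585.

\bibitem{DT14}
A. Debbouche and D. F. M. Torres, Approximate controllability of fractional
delay dynamic inclusions with nonlocal control conditions, Appl. Math. Comput.
243 (2014), 161--175. arXiv:1405.6591.

\bibitem{Fat}
H. O. Fattorini, On complete controllability of linear systems,
J. Differential Equations 3 (1967), 391--402.

\bibitem{GK}
R. Gabasov and F. Kirillova, \emph{The qualitative theory of optimal processes},
Marcel Dekker, New York, 1976.

\bibitem{Ily}
Yu. S. Ilyashenko, \emph{Finiteness theorems for limit cycles},
Amer. Math. Soc., Providence, RI, 1991.

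\bibitem{Kla}
J. Klamka, Controllability of retarded dynamical systems, Kybernetika 32 (1996),
591--600.

\bibitem{Koo}
P. Koosis, \emph{The logarithmic integral I}, Cambridge Univ. Press, Cambridge,
1988.

\bibitem{Maz}
G. Mazanti, Relative controllability of linear difference equations,
SIAM J. Control Optim. 55 (2017), 3132--3153. arXiv:1604.08663.

\bibitem{NY}
S. Nakagiri and M. Yamamoto, Controllability and observability of linear
retarded systems in Banach spaces, Internat. J. Control 49 (1989), 1489--1504.

\bibitem{Paz}
A. Pazy, \emph{Semigroups of linear operators and applications to partial
differential equations}, Springer, New York, 1983.

\bibitem{RSB}
R. Rabah, G. M. Sklyar and P. Yu. Barkhayev, On exact controllability of neutral
type time-delay systems, arXiv:1511.03708.

\bibitem{SRM}
R. Sakthivel, Y. Ren and N. I. Mahmudov, On the approximate controllability of
semilinear fractional differential systems, Comput. Math. Appl. 62 (2011),
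1451--1459.

\bibitem{SGL}
Z. Sun, S. S. Ge and T. H. Lee, Controllability and reachability criteria for
switched linear systems, Automatica 38 (2002), 775--786.

\bibitem{Tri}
R. Triggiani, Extensions of rank conditions for controllability and
observability to Banach spaces and unbounded operators, SIAM J. Control Optim.
14 (1976), 313--338.

\end{thebibliography}

\end{document}
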